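# Fixed partitions of a stationary series and the exact price of not randomizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset methods such as the gap bootstrap split a dependent series into $p$ fixed rows and treat the rows as random samples. We determine how well a fixed partition can play this role when only covariance stationarity is known, with $p$ fixed and the sample size tending to infinity. The main result is an exact limit formula for the minimax value of any continuous, positive, phase-invariant, quadratically homogeneous loss of the Fourier transform of the design. It shows that the only cost of not randomizing is that a periodogram matrix has rank one. For $p\le3$, any random allocation with time-constant assignment probabilities, repeated in independent blocks, is asymptotically matched by one fixed allocation under all stationary series at once. For equal rows, the smallest limiting worst-case inflation over the i.i.d. variance is $1$ for deviations of row means from the full mean. It is $3(p-1)/(2p)$ for differences of two row means when $3$ divides $p$, and $(p-1)/2$ for arbitrary contrasts when $p\ge3$. These are existence results about variances, without rates of convergence.

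## 1. Introduction

A massive dependent data set is often analyzed by cutting it into subsets. The gap bootstrap of Lahiri, Spiegelman, Appiah and Rilett (2012) arranges $n=mp$ observations in $p$ rows, the residue classes of time modulo $p$, and applies the bootstrap of Efron (1979) to each row. Both versions of that method need the i.i.d. variance formula to hold within a row. The first version also needs all differences between two rows to have the same variance.

These properties come from prior knowledge of the dependence, and they can fail badly without it. Let $Y_t=K^{-1/2}\sum_{i=0}^{K-1}W_{t-ip}$, where $W_t$ is white noise. This describes, for instance, traffic in which a disturbance recurs in the same time slot for $K$ days. The variance of a row mean is then asymptotically $K$ times its i.i.d. value.

We ask whether the *partition itself* can supply the required properties, whatever the dependence may be. Random allocation does so on average over the draw. The allocation actually drawn typically does not, since its worst-case variance inflation has order $\log n$ [cf. Salem and Zygmund (1954)]. The distinction matters when one stored partition has to serve many series and many later analyses.

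We answer the question at the level of variances, for fixed $p$ and $n\to\infty$. Theorem 4.1 gives the exact limiting minimax value of fixed designs for a general class of losses. It has the following consequences.

1. With two or three rows, randomization brings no asymptotic gain. Any blockwise random allocation with time-constant probabilities is matched by a fixed one, simultaneously for all contrasts and all stationary series. With $p\ge4$ rows it is matched up to the factor $(p-1)/2$, which is best possible.
2. For every $p$, one partition makes the i.i.d. formula asymptotically conservative for the deviation of every row mean from the full mean, under every stationary series.
3. The same can be arranged for all differences of two row means if and only if $p\le3$. The unavoidable inflation tends to $3/2$ as $p$ grows.

Section 2 reviews earlier work and sets up the problem. Section 3 describes the construction, and Section 4 states the main results. Section 5 applies them to the row-wise bootstrap, and Section 6 discusses their limits. All proofs are in the Appendix.

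## 2. Stationary series and the partition problem

### 2.1. Background

Systematic sampling has optimality properties when the correlogram is convex and decreasing [Cochran (1946), Hájek (1959)]. Randomization is minimax over model classes that are invariant under permutations [Wu (1981)], but stationarity is not such an invariance. Kiefer and Wynn (1984) construct optimal and minimax treatment sequences for autoregressive errors. For an equicontinuous class of spectral densities, it is enough to reproduce the short-range correlations of a good random design. Uniformity over all stationary series requires control of the raw periodogram at every frequency.

This connects the problem with flat polynomials. Kahane (1980) constructed ultraflat polynomials with unimodular coefficients, and Balister et al. (2020) obtained flatness up to constants with coefficients $\pm1$. The closest results are those of OpenAI (2026a, 2026b), which give $\pm1$ polynomials of length $n$ with maximum modulus $(1+o(1))\sqrt n$, and even ultraflat ones. In our terms, their upper bound is the case of two rows and fair coin tossing. Shaped spectra are also studied in beamforming [cf. Du (2026)].

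We claim no novelty for flatness of a single sequence. Our contribution is the general formula. It covers the spectrum of an arbitrary random design and vector-valued designs, where a true obstruction appears and is computed exactly.

### 2.2. Data structure

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi ix)$. Let $\{Y_t\}$ be a real covariance stationary series, such as the influence values of an estimator, with
$$\operatorname{Cov}(Y_s,Y_t)=\sigma^2\int_{\mathbb T}e((s-t)\lambda)\,F(d\lambda),\qquad 0<\sigma^2<\infty .$$
The spectral distribution $F$ may be any symmetric probability measure. Long memory and cycles of unknown period are allowed.

Fix a finite set $A\subset\mathbb R^p$ and a point $\mu$ of its convex hull. A *fixed design* is a sequence $x\in A^n$. Its transform is
$$Z_x(\lambda)=n^{-1/2}\sum_{t=1}^n(x_t-\mu)e(-t\lambda).$$
The statistic $n^{-1/2}\sum_t(x_t-\mu)(Y_t-EY_t)$ has covariance matrix $\sigma^2\Sigma(x,F)$, where
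$$\Sigma(x,F)=\int\operatorname{Re}(Z_xZ_x^*)\,dF.\tag{2.1}$$

For a partition into $p$ rows, $A$ is the standard basis and $x_t$ indicates the row of time $t$. If row $a$ has $n\mu_a$ points, the $a$th coordinate of the statistic is $\sqrt n\,\mu_a(\bar Y_a-\bar Y)$. Here $\bar Y_a$ is the row mean and $\bar Y$ is the full mean. The case $p=2$ includes sampling, with the second row left unobserved.

A *random design* is a random element $X$ of $A^\ell$, independent of the data, with $EX_t=\mu$ for all $t$. We put
$$G_X=E(Z_XZ_X^*),\qquad \Sigma(X,F)=\int\operatorname{Re}G_X\,dF .$$
Concatenating independent copies of $X$ leaves these quantities unchanged. An infinite concatenation with a uniformly random origin is a stationary $A$-valued process with spectral density $G_X$.

## 3. Design methodology

### 3.1. Basic framework

Let $\mathbb V$ be the complex span of $A-\mu$. A *loss* is a function $N$ on $\mathbb T\times\mathbb V$ satisfying two conditions.

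**(C.1)** $N$ is continuous, and $N(\lambda,v)>0$ for $v\ne0$.

**(C.2)** $N(\lambda,\gamma v)=|\gamma|^2N(\lambda,v)$ for $\gamma\in\mathbb C$, and $N(-\lambda,\bar v)=N(\lambda,v)$.

Convexity is not required. The aim is to minimize $\sup_\lambda N(\lambda,Z_x(\lambda))$. For example, let $N(\lambda,v)=\sup_{u\in U}|u'v|^2$ for a bounded spanning set $U$ of real vectors. By (2.1), the criterion is then the largest value of $u'\Sigma(x,F)u$ over $u\in U$ and all $F$.

For a positive semidefinite Hermitian matrix $G$ with range in $\mathbb V$, define
$$\check N(\lambda,G)=\min\Big\{\sum_iN(\lambda,v_i):\ \sum_iv_iv_i^*=G\Big\},\tag{3.1}$$
where the minimum is over finite lists. This is the *convex roof* used in quantum information [cf. Uhlmann (2010)]. It is the cheapest way to assemble $G$ from matrices of rank one.

Given a stationary process with spectral density $G$, we construct a fixed design in two stages.

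### 3.2. Stage I: directions

We represent the process approximately by an $A$-valued function on a torus, observed along a rotation. The Fourier coefficients of this function are vectors, and we need them to point in the directions that are optimal in (3.1).

The main new step is an operation that replaces pairs of coefficients $v,v'$ by $(v\pm v')/\sqrt2$, while *the function keeps its values in $A$*. It uses many reparametrized copies of the function. Unique factorization of polynomials ensures that only the intended frequencies of different copies collide. Repeating the operation produces any unitary mixing of the coefficients.

### 3.3. Stage II: amplitudes

We next sample the function along quadratic phases. This spreads each coefficient over a box of frequencies whose volume we can prescribe. We make the volume proportional to the loss of the coefficient, pack the boxes disjointly, and round the resulting sequence to $A$.

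**Remark 3.1.** The plan of Stage II combines an auxiliary polynomial, quadratic phases, hypergraph packing and discrepancy rounding. We understand this to be the plan of OpenAI (2026a) for $\pm1$ polynomials, and claim no priority for it. No result of that preprint is used. The linear algebra at the end of Stage I is familiar from Hughston, Jozsa and Wootters (1993) and Reck et al. (1994).

## 4. Theoretical results

### 4.1. The minimax value of fixed designs

Let $\mathcal G$ be the set of spectral density matrices of strictly stationary $A$-valued processes with mean $\mu$. Our convention is $\operatorname{Cov}(\xi_t,\xi_0)=\int e(t\lambda)G(\lambda)\,d\lambda$. Ergodicity is not assumed.

**Theorem 4.1.** *Fix $A$, $\mu$ and a loss satisfying (C.1) and (C.2). Then*
$$\lim_{n\to\infty}\ \min_{x\in A^n}\ \sup_\lambda N(\lambda,Z_x(\lambda))=\inf_{G\in\mathcal G}\ \operatorname*{ess\,sup}_\lambda\ \check N(\lambda,G(\lambda)).\tag{4.1}$$
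*The limit is attained by a sequence of designs with $Z_x(0)\to0$.*

For partitions, the last assertion says that the row sizes are $n\mu_a+o(\sqrt n)$. Relabeling $o(\sqrt n)$ points changes $Z_x$ by $o(1)$ uniformly. We may therefore require the sizes to differ from $n\mu_a$ by less than one, and we do so below.

### 4.2. Matching a random design

**Theorem 4.2.** *Fix $p\ge2$ and a random partition $X$ of $\ell$ time points into $p$ rows, with $EX_t=\mu$ for all $t$.*

*(i) There are fixed partitions $x^{(n)}$ and numbers $\varepsilon_n\to0$ such that, in the positive semidefinite order,*
$$\Sigma(x^{(n)},F)\preceq\max\Big\{1,\frac{p-1}2\Big\}\,\Sigma(X,F)+\varepsilon_nI\qquad\text{for every }F.$$
*No smaller factor is valid for all $X$.*

*(ii) If the law of $X$ is invariant under cyclic relabeling of the rows, there are also fixed partitions and numbers $\varepsilon_n\to0$ with*
$$\Sigma_{aa}(x^{(n)},F)\le\Sigma_{aa}(X,F)+\varepsilon_n\qquad\text{for every row }a\text{ and every }F.$$

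Part (ii) settles a family of minimax problems at once. Take any class $\mathcal F$ of spectral distributions, and judge a partition into equal rows by $\max_a\sup_{F\in\mathcal F}\Sigma_{aa}$. A random cyclic relabeling never increases this risk, and it makes all assignment probabilities $1/p$. Hence the best risk of fixed partitions converges to the infimum of the risks of all randomized partitions into equal rows, of all lengths.

### 4.3. Worst-case design effects

Let $n=mp$. A *contrast* is a nonzero $u\in\mathbb R^p$ with $\sum_au_a=0$. For a set $U$ of contrasts, define
$$D_n(U)=\min_x\ \sup_F\ \sup_{u\in U}\ \frac{\operatorname{Var}(\sum_au_a\bar Y_a)}{\sigma^2|u|^2/m},$$
where $x$ ranges over partitions into $p$ rows of size $m$. The denominator is the variance for i.i.d. data.

**Theorem 4.3.** *Fix $p\ge2$ and a nonempty set $U$ of contrasts that is invariant under permutations of the rows. Then*
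$$\lim_{m\to\infty}D_n(U)=(p-1)\min_{\substack{0\ne v\in\mathbb C^p\\ \sum v_a=0}}\ \sup_{u\in U}\frac{|u'v|^2}{|u|^2|v|^2}.\tag{4.2}$$
*In particular:*

*(i) For the deviations $\bar Y_a-\bar Y$, the limit is $1$.*

*(ii) For the differences $\bar Y_a-\bar Y_b$, the limit lies between*
$$\frac{3(p-1)}{2p}\qquad\text{and}\qquad\frac{p(p-1)}{2\lfloor p^2/3\rfloor}.$$
*These bounds agree when $3$ divides $p$. The limit is $1$ if and only if $p\le3$.*

*(iii) For all contrasts, the limit is $\max\{1,(p-1)/2\}$.*

The threshold at three rows is geometric. At each frequency, the transforms of the rows are $p$ points of the complex plane, and four points of a plane cannot be at the same positive distance from each other.

## 5. An application: the row-wise bootstrap

Let $\hat V_a=m^{-2}\sum_{t\in\text{row }a}(Y_t-\bar Y_a)^2$ be Efron's bootstrap variance of the $a$th row mean.

**Theorem 5.1.** *Fix $p\ge2$. There are partitions of $\{1,\dots,mp\}$ into $p$ equal rows, and numbers $\varepsilon_m\to0$, not depending on the series, with the following properties.*

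*(i) For every covariance stationary series and every row,*
$$E(\bar Y_a-\bar Y)^2\le(1+\varepsilon_m)(1-p^{-1})\sigma^2/m.$$

*(ii) If the series is also strictly stationary and ergodic, then $m\hat V_a\to\sigma^2$ in probability. If in addition $F$ has a density, then*
$$\frac{(1-p^{-1})\hat V_a}{E(\bar Y_a-\bar Y)^2}\to1\quad\text{in probability.}$$

*(iii) Let $K\ge1$. The supremum of $\max_a m\operatorname{Var}(\bar Y_a)/\sigma^2$ over all $F$ with density at most $K$ tends to $1+(K-1)/p$. No sequence of partitions into equal rows has a smaller lower limit. For residue classes modulo $p$, the limit is $K$.*

Thus a bootstrap of one row assesses the distance from the full-data mean without any gap or mixing rate. By (iii), additional rows also reduce the worst-case design effect about the population mean, which additional residue classes fail to do.

## 6. Concluding remarks

The two variance properties sought from the rows of a gap bootstrap have different status under stationarity alone. The property of individual rows can be secured by the partition, in the sense of Theorem 5.1. The corresponding property of pairs can be secured only with at most three rows.

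The construction takes many successive limits and gives no useful bound on the required sample size, so we report no simulations. The results concern second moments. They give neither a central limit theorem for the rows nor an estimator of the long-run variance of the full mean.

## Appendix: Proofs

### A.1. Proof of Theorem 4.1

#### A.1.1. Conventions and cited results

We use two combinatorial theorems.

**(M)** [Kahn (1996).] For every integer $s\ge1$ and $\varepsilon>0$ there is $\beta>0$ with the following property. Give the edges of a finite $s$-uniform hypergraph nonnegative weights. Suppose the edges containing any one vertex weigh at most $1$ in total, and those containing any two distinct vertices weigh at most $\beta$. Then some matching has size at least $1-\varepsilon$ times the total weight.

**(S)** [Spencer (1985).] If $q\le M$ and $b_1,\dots,b_q\in[-1,1]^M$, there are signs with $\|\sum\pm b_i\|_\infty\le C\{q\log(2M/q)\}^{1/2}$, for an absolute constant $C$. This bound is $O((qM)^{1/4})$.

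By (C.1), (C.2) and compactness, there is $C_0$, and for each $\varepsilon>0$ there is $\eta\in(0,1)$, such that
$$N(\lambda,v)\le\begin{cases}C_0N(\lambda',v)&\text{always},\\(1+\varepsilon)N(\lambda',v)&\text{if }\operatorname{dist}(\lambda,\lambda')\le\eta.\end{cases}\tag{A.1}$$
The same inequalities hold for $\check N$. By Carathéodory's theorem, $p^2+1$ vectors suffice in (3.1). So the minimum is attained and $\check N$ is lower semicontinuous. It is also convex and positively homogeneous in $G$, so Jensen's inequality applies. Translating $A$, we assume $\mu=0$ throughout Section A.1.

#### A.1.2. The lower bound

Suppose that $\sup_\lambda N(\lambda,Z_x)\le c$ for a sequence of designs with lengths tending to infinity. Then the $Z_x$ are uniformly bounded. Extend each design periodically and view it from a uniformly random origin. Along a subsequence, these processes converge in law to a stationary $A$-valued process.

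The limit has mean zero because $Z_x(0)$ is bounded. Its autocovariances are the limits of the Fourier coefficients of $Z_xZ_x^*$. It therefore has a spectral density $G$, the weak-star limit of $Z_xZ_x^*$.

Let $\mathcal I$ be an interval around $\lambda_0$ of length less than $\eta$. By (A.1), Jensen's inequality and lower semicontinuity,
$$\check N\Big(\lambda_0,\ |\mathcal I|^{-1}\int_{\mathcal I}G\Big)\le(1+\varepsilon)c.$$
Shrinking $\mathcal I$ at Lebesgue points, and then letting $\varepsilon\to0$, gives $\check N(\lambda,G(\lambda))\le c$ almost everywhere. This proves the lower bound in (4.1).

#### A.1.3. Stage I

After rescaling $N$, it remains to treat a stationary process $\xi$ with $\check N(\lambda,G(\lambda))\le1$ almost everywhere. We must find designs with loss at most $1+o(1)$ and $Z_x(0)\to0$. Discard the letters that $\xi$ does not use, so that $0$ is in the relative interior of $\operatorname{conv}A$. We may assume $A\ne\{0\}$.

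Fix an odd integer $B$. A *model* consists of a torus $\mathbb T^r$, a point $\alpha\in\mathbb T^r$ with $B\alpha=0$, and a measurable $f:\mathbb T^r\to A$ that has the law of $\xi_0$ under Haar measure. Write $f(x)=\sum_jc_je(j\cdot x)$. Then $c_0=0$ and $c_{-j}=\bar c_j$. The *ensemble* of the model is the measure
$$\nu_f=\sum_j|c_j|^2\delta_{(j\cdot\alpha,[c_j])},$$
where $[v]$ is the complex line through $v$. These measures live on a fixed compact space. Let $\mathcal R$ be their weak closure, and put
$$\langle\lambda,v\rangle=|v|^2\big(\delta_{(\lambda,[v])}+\delta_{(-\lambda,[\bar v])}\big),\qquad\langle\lambda,0\rangle=0.$$

We need two observations. First, finite cyclic factors may be allowed in the group. Replace a coordinate in $\mathbb Z_M$ by $\lfloor Mz\rfloor$ with $z\in\mathbb T$, and divide the corresponding coordinate of $\alpha$ by $M$. Each coefficient $c$ becomes a family of multiples $\gamma c$, with $\sum|\gamma|^2=1$ and the same value of $j\cdot\alpha$. The ensemble is unchanged.

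Second, a small $\ell^2$ change of the coefficients makes a weakly small change of the ensemble. Indeed, a continuous test function $\psi$, extended homogeneously of degree two, satisfies $|\psi(v)-\psi(v')|\le\varepsilon|v|^2+C_\varepsilon|v-v'|^2$ for every $\varepsilon>0$.

**Lemma A.1.** *If $\nu=\nu_0+\langle\lambda,v\rangle+\langle\lambda,v'\rangle\in\mathcal R$ with $\nu_0\ge0$, then*
$$\nu_0+\Big\langle\lambda,\frac{v+v'}{\sqrt2}\Big\rangle+\Big\langle\lambda,\frac{v-v'}{\sqrt2}\Big\rangle\in\mathcal R.$$

*Proof.* We may assume $v,v'\ne0$. Every error called small below can be made arbitrarily small by making the choices in the order given.

*Step 1: splitting.* Take a model and a finite set $\Lambda$ of nonzero frequencies. Choose $g\in\mathbb Z^r$ and a prime $Q$ that divides none of the $j\cdot g$, $j\in\Lambda$. Let $\vartheta=\pi^{-1}\arccos(1/3)$, which is irrational. Define a new model by $\alpha^\sharp=(\alpha,0)$ and
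$$f^\sharp(x,z)=f\Big(x+\frac gQ\sum_{i=1}^s\sum_{b=1}^{Q-1}b\,1\{0\le z_{ib}<\vartheta\}\Big).$$
Each $c_j$ splits into coefficients $\gamma c_j$ at frequencies $(j,k)$, with $\sum|\gamma|^2=1$. So the ensemble is unchanged.

For $j\in\Lambda$, multiplication by $j\cdot g$ permutes the nonzero residues $b$. Hence the probability measure $\pi_s=\sum|\gamma|^2\delta_\gamma$ is the same for all $j\in\Lambda$. It is the $s$-step law of a multiplicative random walk on $\mathbb C\setminus\{0\}$.

For $k\ne0$, the $k$th Fourier coefficient of $e(1\{z<\vartheta\}/Q)$ is proportional to $(1-e(-k\vartheta))/k$. Compare $k=-1,2,3$ with $k=1$. The ratios of atoms of $\pi_1$ include $e(\vartheta)$ and two numbers of moduli $1/3$ and $5/27$. These three numbers generate a dense subgroup $\mathbb D$ of $\mathbb C\setminus\{0\}$, which does not depend on $Q$.

As $s\to\infty$, the following hold for $j\in\Lambda$.

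(a) For $w\in\mathbb D$, the total variation distance between $\pi_s$ and its image under multiplication by $w$ tends to zero. To see this for a ratio $w$ of two atoms, condition on which steps take one of these two values, and on the other steps. The walk is then a constant times a binomial power of $w$, and binomial laws with many trials are nearly shift invariant. The $w$ with this property form a group.

(b) The proportion of mass on primitive frequencies, those whose coordinates have greatest common divisor one, tends to one. It suffices that some coordinate of $k$ equals $1$.

(c) The largest $|\gamma|$ tends to zero.

*Step 2: pairing.* Choose a model with ensemble close to $\nu$. By (c), we may assume that all its coefficients are small. We can then select finite sets $\Lambda_1,\Lambda_2$ of frequencies with $j\cdot\alpha=\lambda$ such that

- the four sets $\pm\Lambda_1,\pm\Lambda_2$ are disjoint;
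- the directions on $\Lambda_1$ and $\Lambda_2$ are close to $[v]$ and $[v']$, respectively;
- the masses of the two sets are close to $|v|^2$ and $|v'|^2$.

Up to a small total squared error, we have $c_j=w_jv$ on $\Lambda_1$ and $c_j=w_jv'$ on $\Lambda_2$, with $w_j\in\mathbb D$. On each set, $\sum|w_j|^2$ is close to one.

Split again, using a set $\Lambda$ that contains both sets and carries nearly all the mass. Give a descendant $\gamma c_j$ of $j\in\Lambda_1\cup\Lambda_2$ the label $w=w_j\gamma$. By (a), the measure $\sum|w|^2\delta_w$ over the descendants of either set is close to $\pi_s$ in total variation. By (b), this remains so if we keep only a suitable finite set of primitive descendants.

The number of descendants with label $w$ is the mass at $w$ divided by $|w|^2$. So, apart from a small mass, we can pair descendants of the two sets that have equal labels. We obtain pairs of primitive frequencies $(j_i,j_i')$, $i=1,\dots,I$, of $f^\sharp$. Their coefficients are $(w_iv,w_iv')$ up to a small total squared error, and $\sum|w_i|^2$ is close to one. Let $\Lambda'$ be a finite symmetric set of primitive frequencies that contains these pairs and carries nearly all the mass of $f^\sharp$.

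*Step 3: collision.* Associate with a frequency $j$ the linear form $\phi_j$ whose coefficient vector is $j$. Let $M$ be a large power of two. For $u\in\{0,\dots,M-1\}^I$, put
$$\Phi_u=\prod_{i=1}^I\phi_{j_i}^{\,u_i}\,\phi_{j_i'}^{\,M-1-u_i}.$$
Identify the homogeneous integer polynomials of degree $I(M-1)+1$ with a lattice $\mathbb Z^{r'}$. The map $j\mapsto\Phi_u\phi_j$ is an injective homomorphism into this lattice. Its dual $\Pi_u$ maps $\mathbb T^{r'}$ onto the torus of $f^\sharp$ and preserves Haar measure.

Give the set of indices $u$ any group structure isomorphic to a power of $\mathbb Z_2$. Define
$$f'(t,y,u)=f^\sharp(t\alpha^\sharp+\Pi_uy),\qquad t\in\mathbb Z_B,\qquad\alpha'=(1,0,0).$$
This is a model. The part of $f^\sharp$ outside $\Lambda'$ contributes a function with the same small $L^2$ norm. The remaining part has, at frequency $(\lambda',\Phi,\chi)$, the coefficient
$$M^{-I}\sum_{\substack{j\in\Lambda',\ u:\\ j\cdot\alpha^\sharp=\lambda',\ \Phi_u\phi_j=\Phi}}\chi(u)\,c_j^\sharp ,\tag{A.2}$$
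where the character $\chi$ takes the values $\pm1$.

The forms $\phi_j$, $j\in\Lambda'$, are irreducible, and two of them are proportional only for equal or opposite frequencies. By unique factorization, the only coincidences among the $\Phi_u\phi_j$ are
$$\Phi_u\phi_{j_i}=\Phi_{u'}\phi_{j_i'}$$
and their negatives, where $u'$ arises from $u$ by increasing $u_i$ by one. An unpaired frequency thus keeps its direction and total mass.

At each coincidence, $\chi(u)\chi(u')$ takes each sign for half of the characters. By (A.2), the resulting directions are $[c^\sharp_{j_i}\pm c^\sharp_{j_i'}]$, with masses $M^{-I}|c^\sharp_{j_i}\pm c^\sharp_{j_i'}|^2/2$. Each pair has $M^I(1-1/M)$ coincidences, and its negative gives the conjugates. Summing over the pairs shows that $\nu_{f'}$ is close to the asserted measure. $\square$

**Lemma A.2.** *Given $\varepsilon>0$, for every sufficiently large odd $B$ there is a model with*
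$$\sum_{j:\ j\cdot\alpha=l/B}N(l/B,c_j)\le\frac{1+3\varepsilon}B\qquad\text{for all }l.\tag{A.3}$$

*Proof.* Let $\omega(z)$, $z\in\mathbb T$, have the law of $(\xi_0,\dots,\xi_{B-1})$. Start with $f(t,z)=\omega(z)_t$ on $\mathbb Z_B\times\mathbb T$ and $\alpha=(1,0)$. Parseval's identity gives
$$\sum_{j\cdot\alpha=l/B}c_jc_j^*=B^{-1}G_B(l/B),$$
where $G_B$ is the Fejér mean of $G$. The ensemble can be written as $\sum_{0\le l<B/2}\sum_i\langle l/B,v_{li}\rangle$. For $l\ne0$, the list $(v_{li})_i$ consists of the $c_j$ with $j\cdot\alpha=l/B$. For $l=0$, it consists of the corresponding $c_j/\sqrt2$.

Two finite lists with the same $\sum v_iv_i^*$, padded with zeros to equal length, differ by a unitary matrix. Every unitary matrix is a product of diagonal unitaries and two-coordinate Hadamard matrices, by Givens reduction and Euler angles. Diagonal unitaries do not change the ensemble, and Lemma A.1 handles the Hadamard factors. Within $\mathcal R$, we may therefore replace any finite sublist by any other with the same $\sum v_iv_i^*$.

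Replace longer and longer initial segments of each list by $p$ vectors, and pass to a convergent subsequence. Since $\mathcal R$ is closed, this makes all the lists finite. Then replace them by minimizers in (3.1). By (C.2), the resulting element of $\mathcal R$ has total loss $B^{-1}\check N(l/B,G_B(l/B))$ at each $l/B$.

By Jensen's inequality, (A.1) and the concentration of the Fejér kernel, this is at most $(1+2\varepsilon)/B$ for large $B$. A model with a sufficiently close ensemble satisfies (A.3). $\square$

#### A.1.4. Lemmas for Stage II

In the next two lemmas, $\Lambda\subset\mathbb Z^r$ is a nonempty finite symmetric set of primitive vectors, and $\Lambda^+$ contains one vector from each pair $\pm j$. No two members of $\Lambda^+$ are parallel.

**Lemma A.3.** *Let $d=|\Lambda^+|$, and let $V_j>0$ for $j\in\Lambda^+$. There are $\tau_1,\dots,\tau_d\in\mathbb R^r$ for which every $\prod_i|j\cdot\tau_i|$ is arbitrarily close to $V_j$, and for which $\tau_1$ has rationally independent coordinates.*

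*Proof.* List $\Lambda^+$ as $j_1,\dots,j_d$. Choose $b_i$ orthogonal to $j_i$ and to no other $j_l$. Put $\tau_i=b_i+s\,a_ij_i/|j_i|^2$, where $a_i=V_{j_i}/\prod_{l\ne i}|j_i\cdot b_l|$. As $s\downarrow0$, the product for $j_i$ is $sV_{j_i}(1+o(1))$. Divide $\tau_1$ by $s$ and perturb it slightly. $\square$

**Lemma A.4.** *Let $\theta=(\theta_1,\dots,\theta_d)$ have a continuous density on $(\mathbb T^r)^d$. Let $\rho_j$ be the continuous density of $j\cdot\theta=(j\cdot\theta_i)_i$ on $\mathbb T^d$. Let $R_j=R_{-j}$ be open boxes centered at the origin of $\mathbb R^d$, with*
$$\sum_{j\in\Lambda}|R_j|\rho_j(x)<1\qquad\text{for all }x.$$
*For every $\varepsilon>0$ there are arbitrarily small $\delta$, and points $\theta^1,\dots,\theta^H$ in the support of $\theta$, with $H\ge(1-\varepsilon)\delta^{-d}$, such that the boxes $j\cdot\theta^h+\delta R_j$, $j\in\Lambda$, $h\le H$, are pairwise disjoint.*

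*Proof.* Fix a small $\zeta>0$. Cut $\mathbb T^d$ into grid cubes of side $1/M$, with $M$ even, and let $\delta=1/(MM')$. Constants in this proof do not depend on $M$ or $M'$. The cubes form pairs $\{D,-D\}$. For a small fixed $\gamma>0$ and all large $M$, the numbers $q_j(D)=|R_j|(\gamma+\sup_D\rho_j)$ satisfy
$$\sum_{j\in\Lambda^+}\{q_j(D)+q_j(-D)\}\le1.$$

Independently for each pair, label at most one of its two cubes, giving $D$ the label $j\in\Lambda^+$ with probability $q_j(D)$. On a cube labeled $j$, lay a uniformly shifted grid of translates of $(1+\zeta)\delta R_j$. Keep the tiles that lie inside the cube. The *core* of a tile is the concentric translate of $\zeta\delta R_j$, and it occupies the fraction $\kappa=\{\zeta/(1+\zeta)\}^d$ of the tile.

Call $\theta$ *admissible* if the points $j\cdot\theta$, $j\in\Lambda^+$, lie in distinct pairs of cubes, each farther from the boundary of its cube $D_j$ than the largest tile diameter. For nonparallel $j,j'$, the map $\theta\mapsto(j\cdot\theta,j'\cdot\theta)$ preserves Haar measure, so this pair has a bounded joint density. Thus $\theta$ is admissible with probability at least $1-C/M'-CM^{-d}$.

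For admissible $\theta$, put
$$W(\theta)=\prod_{j\in\Lambda^+}\frac{1\{j\cdot\theta\text{ lies in a core with label }j\}}{\kappa\,q_j(D_j)},$$
and put $W=0$ otherwise. Then $W\le C$, and for admissible $\theta$ its mean over the tiling is one.

Form a hypergraph whose vertices are the tiles. Each $\theta$ with $W(\theta)>0$ determines an edge, the set of tiles containing the points $j\cdot\theta$. Give an edge the weight
$$(1+\zeta)^{-d-1}\delta^{-d}\,E_\theta\big[W(\theta)1\{\theta\text{ determines that edge}\}\big].$$

Consider a tile with label $j$, and condition on the choices made in its own pair of cubes. Its weighted degree is at most $C$. Its conditional mean is at most
$$(1+\zeta)^{-d-1}\zeta^d/\kappa=(1+\zeta)^{-1}.$$
To bound the variance, take independent $\theta,\theta'$. When $j\cdot\theta$ and $j\cdot\theta'$ lie in the core, $W(\theta)$ and $W(\theta')$ are conditionally independent unless the two configurations share another pair of cubes. By the joint density bound, the probability that both lie in the core and such sharing occurs is $O(\delta^{2d}M^{-d})$. The conditional variance is therefore $O(M^{-d})$. By Chebyshev's inequality, so is the probability that the degree exceeds one.

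There are $O(\delta^{-d})$ tiles. Deleting all edges at tiles of degree above one thus removes expected weight $O(\delta^{-d}M^{-d})$. For some tiling, the remaining weight is at least
$$\delta^{-d}\{(1+\zeta)^{-d-1}-C/M'-CM^{-d}\}.$$
The edges through any two tiles weigh $O(\delta^{d})$, again by the joint density bound. Choose $\zeta$ small, and then $M'$ and $M$ large. By (M), there is a matching of positive-weight edges of size at least $(1-\varepsilon)\delta^{-d}$.

Pick a point of the support that determines each matched edge. The boxes for $j\in\Lambda^+$ lie in distinct tiles. Their negatives lie in unlabeled cubes, so all the boxes are disjoint. $\square$

The next proof uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986).

**Lemma A.5.** *If $y_1,\dots,y_n\in\operatorname{conv}A$ and $\sum_t\operatorname{dist}(y_t,A)\le\beta n$, then some $x\in A^n$ satisfies*
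$$\sup_\lambda|Z_x-Z_y|\le C_A(\beta^{1/4}+n^{-1/2}).$$

*Proof.* Let $a_t$ be a letter nearest to $y_t$. Near each letter, the polytope $\operatorname{conv}A$ coincides with a cone. So $y_t$ is a convex combination of letters with weight at most $C_A\operatorname{dist}(y_t,A)$ off $a_t$. Let $\Delta\le C_A\beta n$ be the total of these off-weights. Round them down to multiples of $2^{-s}$, moving the excess to $a_t$, with $s$ so large that the $y_t$ change by at most one in total.

Proceed through $i=s,\dots,1$. For each $t$, an even number of weights are odd multiples of $2^{-i}$. Pair them. Every pair includes a letter other than $a_t$, so there are at most $\min(2^i\Delta,|A|n)$ pairs in all. Transfer weight $2^{-i}$ within each pair, in one direction or the other.

Choose the directions by (S), applied to the real and imaginary parts of all coordinates of the Fourier sum at $8|A|n$ equally spaced frequencies. Bernstein's inequality extends the bound to all frequencies at the cost of a factor two. The Fourier sum thus changes by at most $C_A2^{-i}(2^i\beta n^2)^{1/4}$. Reversing all the directions if necessary ensures that $\Delta$ does not increase.

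After the last step all weights are $0$ or $1$. Summing the errors over $i$ proves the lemma. $\square$

#### A.1.5. Stage II

Fix a smooth probability density $h_0$ supported in $[1,2]$. From now on, $C$ depends only on $A$, $N$ and $h_0$. Take a small $\varepsilon$, let $\eta$ be as in (A.1), and put $\eta_0=\varepsilon\eta/3$. Take a model satisfying (A.3), with $B^{-1/2}\le\varepsilon\eta_0$.

*Step 1: a polynomial with primitive frequencies.* Let $\Psi_1$ be $1-\varepsilon^4$ times a Fejér mean of $f$ of high order. It has mean zero and takes values in $(1-\varepsilon^4)\operatorname{conv}A$. Also $\int\operatorname{dist}(\Psi_1,A)\le C\varepsilon^4$.

Choose an integer vector $g$ with $j\cdot g\ne0$ on the spectrum of $\Psi_1$. For a large odd prime $Q$, put
$$\Psi_2(x,z_0,z)=\Psi_1\Big(x+\frac gQ\Big[\lfloor Qz_0\rfloor^2+\sum_{i=1}^s1\{0\le z_i<1/2\}\Big]\Big).$$
This function has the same law as $\Psi_1$. Write its frequencies as $J=(j,k,k')$, with $k\in\mathbb Z$ and $k'\in\mathbb Z^s$. By the evaluation of quadratic Gauss sums, the $k$th coefficient of $e((j\cdot g)\lfloor Qz_0\rfloor^2/Q)$ has squared modulus
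$$m_k=\frac1Q\Big(\frac{\sin(\pi k/Q)}{\pi k/Q}\Big)^2,\qquad m_0=\frac1Q,$$
whatever $j$ is. These numbers satisfy $\sum m_k=1$, $m_k\le1/Q$ and $\sum_{|k|>Q/\varepsilon}m_k\le\varepsilon$.

Delete the terms with $k=0$. The uniform error is at most $Q^{-1/2}\sum_j|\hat\Psi_1(j)|$, which is small for large $Q$.

Next delete the terms with $\gcd(j,k')>1$. By Möbius inversion, for each $j$ their sum is a signed sum, over divisors $q\ge2$ of $\gcd(j)$, of the projections onto $k'\in q\mathbb Z^s$. Such a projection averages each factor $e((j\cdot g)1\{z_i<1/2\}/Q)$ over $q$ equally spaced points. The average is a convex combination of $1$ and $e(j\cdot g/Q)\ne1$, with weights in $[1/3,2/3]$. Its modulus is therefore bounded by a constant less than one, and the uniform error tends to zero as $s\to\infty$.

Both errors lie in the real span of $A$. For large $Q$, and then large $s$, the function still takes values in $\operatorname{conv}A$. Finally, take a Fejér mean of high order in $(z_0,z)$.

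We obtain a trigonometric polynomial $\Psi$ with values in $\operatorname{conv}A$ and $\int\operatorname{dist}(\Psi,A)\le C\varepsilon^4$. Its spectrum $\Lambda$ is symmetric and consists of primitive vectors. Its coefficients have the form
$$b_J=\gamma_Jc_j,\qquad\sum_{k'}|\gamma_{(j,k,k')}|^2\le m_k,\qquad k\ne0.\tag{A.4}$$

*Step 2: spreading the frequencies.* Let $U$ have density $h_0$, and first take $\theta_1=(\alpha,\eta_0U/Q,0)$. Then $J\cdot\theta_1=j\cdot\alpha+\eta_0kU/Q$. Denote its density on $\mathbb T$ by $\rho_J$, and the density of $\eta_0kU/Q$ on $\mathbb R$ by $h_k$. Put $s_k=\eta_0|k|/Q$ and
$$V_J=\omega_kN(j\cdot\alpha,b_J),\qquad\omega_k=\begin{cases}1+\varepsilon,&|k|\le Q/\varepsilon,\\C_0,&\text{otherwise.}\end{cases}$$
By (A.3) and (A.4),
$$\sum_{J}V_J\rho_J(\lambda)\le(1+3\varepsilon)\sum_{k\ne0}\omega_km_k\,\frac1B\sum_{l\in\mathbb Z}h_k(\lambda-l/B).\tag{A.5}$$

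The inner Riemann sum is at most $1+C/(Bs_k)$. Hence the terms with $s_k\ge B^{-1/2}$ contribute at most $1+C\varepsilon$.

For the other terms, $h_k(x)\ne0$ requires $s_k\in[|x|/2,|x|]$, and then $m_kh_k(x)\le C/(\eta_0|k|)$. Their sum $\sum m_kh_k$ is thus bounded by $C/\eta_0$ and vanishes for $|x|>2B^{-1/2}$. They contribute at most $C/(\eta_0\sqrt B)\le C\varepsilon$ to (A.5).

Now add to $\theta_1$ an independent perturbation with a continuous density and very small support. The finitely many continuous densities $\rho_J$ change uniformly little. For a constant $C_1$ of the same kind as $C$, we therefore have
$$\sum_JV_J\rho_J\le1+C_1\varepsilon.\tag{A.6}$$
When $|k|\le Q/\varepsilon$, we have $2s_k\le2\eta/3$. So (A.1) gives, for every $J$,
$$N(\lambda,b_J)\le V_J\quad\text{whenever }\operatorname{dist}(\lambda,\operatorname{supp}\rho_J)\le\eta/6.\tag{A.7}$$

*Step 3: packing.* By Lemma A.3, choose $\tau_1,\dots,\tau_d$ so that the centered boxes $R_J$ with side lengths $|J\cdot\tau_i|$ satisfy
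$$1+2C_1\varepsilon\le V_J/|R_J|\le1+3C_1\varepsilon.\tag{A.8}$$
Let $\theta_2,\dots,\theta_d$ be uniform, independent of each other and of $\theta_1$. By (A.6), Lemma A.4 applies. Fix the resulting $\delta$ and $\theta^1,\dots,\theta^H$, with all $\delta|J\cdot\tau_i|<\eta/6$.

*Step 4: quadratic phases.* Let $w$ be smooth with compact support in $(-1/2,1/2)$, with $0\le w\le1$, and with $w=1$ on a set of measure at least $1-\varepsilon^4/d$. Let $L$ be the largest even integer with $HL^d\le n$. For $u\in\{0,\dots,L-1\}^d$, put $\tilde u_i=u_i-L/2$ and
$$y_h(u)=\prod_{i=1}^dw(\tilde u_i/L)\cdot\Psi\Big(\sum_{i=1}^d\Big[u_i\theta_i^h+\frac{\delta\tilde u_i^2}{2L}\tau_i\Big]\Big).$$
Place this value at time $t=1+(h-1)L^d+\sum_iu_iL^{i-1}$. Set $y_t=0$ at the remaining $o(n)$ times. All $y_t$ lie in $\operatorname{conv}A$.

For fixed $\beta$ with $0<|\beta|<1/2$, uniformly in $|z|\le1/2$,
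$$\Big|\sum_{t\in\mathbb Z}w(t/L)\,e\Big(\frac{\beta t^2}{2L}+zt\Big)\Big|=\sqrt{L/|\beta|}\;w(-z/\beta)+o(\sqrt L).\tag{A.9}$$
Indeed, Poisson summation turns the sum into
$$\sum_{q\in\mathbb Z}L\int w(s)\,e\big(L[\beta s^2/2+(z-q)s]\big)\,ds .$$
For $q\ne0$, two integrations by parts bound the term by $O(L^{-1}q^{-2})$. By Fresnel's formula, the term $q=0$ has modulus
$$\sqrt{L/|\beta|}\ \Big|\int\hat w(s)\,e\Big(-\frac{s^2}{2L\beta}-\frac{sz}\beta\Big)ds\Big|,$$
and (A.9) follows by Fourier inversion.

Expand $\Psi$ in the sum defining $Z_y(\lambda)$. The term indexed by $(h,J)$ is a scalar multiple of $b_J$, and the scalar factors into $d$ sums of the form (A.9). The term is uniformly $o(1)$ unless the point $(\lambda,L\lambda,\dots,L^{d-1}\lambda)$ lies in $J\cdot\theta^h+\delta R_J$.

These boxes are disjoint, and their number is fixed. Hence, uniformly in $\lambda$, either $Z_y(\lambda)=o(1)$, or for one $J$
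$$Z_y(\lambda)=\gamma\,b_J+o(1),\qquad|\gamma|^2\le\frac{L^d}{n\delta^d|R_J|}\le\frac1{(1-\varepsilon)|R_J|}.$$
In the second case, the first coordinate of the box shows that (A.7) applies. Together with (A.8), this gives
$$\limsup_n\ \sup_\lambda N(\lambda,Z_y(\lambda))\le1+C\varepsilon.\tag{A.10}$$
No box contains the origin, since it would then meet its negative. So $Z_y(0)\to0$.

*Step 5: rounding.* For every nonzero integer vector $J'$, we have $J'\cdot\tau_1\ne0$. By van der Corput's second derivative test, the sum over $u_1$ of the corresponding character of the argument of $\Psi$ is $O(\sqrt L)$. By Weyl's criterion, these arguments are asymptotically equidistributed in each block. Thus
$$\limsup_n\ n^{-1}\sum_t\operatorname{dist}(y_t,A)\le C\varepsilon^4.$$

Lemma A.5 now gives, for all large $n$, a design with $\sup|Z_x-Z_y|\le C\varepsilon$. By (A.10) and (C.1), both transforms stay in a bounded set that does not depend on $\varepsilon$. On that set $N$ is uniformly continuous. Letting $\varepsilon\to0$ sufficiently slowly with $n$ completes the proof of Theorem 4.1. $\square$

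### A.2. Proofs of the remaining results

Here $A$ is the standard basis of $\mathbb R^p$, and $\mathbb V=\{v\in\mathbb C^p:\sum v_a=0\}$.

*Proof of Theorem 4.3.* Put $N(v)=p\sup_{u\in U}|u'v|^2/|u|^2$. This is a loss, because a permutation-invariant set of contrasts spans $\mathbb V$. By (2.1), taking $F$ supported on $\pm\lambda$ shows that $D_n(U)=\min_x\sup_\lambda N(Z_x(\lambda))$.

Parseval's identity gives $\int|Z_x|^2=(p-1)/p$. This proves the lower bound in (4.2).

Independent uniform labels have the constant spectral density $\Gamma=(I-\mathbf 1\mathbf 1'/p)/p$. For any nonzero $v\in\mathbb V$, the average of $vv^*$ over all coordinate permutations is a multiple of $\Gamma$. Comparing traces yields
$$\check N(\Gamma)\le\frac{p-1}p\,\frac{N(v)}{|v|^2}.$$
Theorem 4.1 gives the upper bound.

For (i), we have $\max_a|v_a|^2\ge|v|^2/p$, with equality when the $v_a$ are the $p$th roots of unity.

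For (iii), the matrix $\operatorname{Re}(vv^*)$ has trace $|v|^2$ and rank at most $\min(2,p-1)$. When $p\ge3$, the roots of unity make its two nonzero eigenvalues equal.

For (ii), scale the points $v_a$ to have diameter one. The quantity to be minimized is then $(p-1)/(2|v|^2)$. By Jung's theorem, the points lie in a disc of radius $3^{-1/2}$. Their centroid is zero, so $|v|^2\le p/3$ [cf. Witsenhausen (1974)]. Distributing the points as evenly as possible among the vertices of a unit equilateral triangle gives
$$|v|^2=p^{-1}\sum_{a<b}|v_a-v_b|^2=\lfloor p^2/3\rfloor/p.$$
This proves both bounds. The lower bound exceeds one for $p\ge4$, and the case $p=2$ is covered by (iii). $\square$

*Proof of Theorem 4.2.* (i) Mix the stationary concatenation of $X$ equally with its time reversal. The result has spectral density $G=\operatorname{Re}G_X$. Put $R=G+\varepsilon I$, and use the loss
$$N(\lambda,v)=\big\|R(\lambda)^{-1/2}\operatorname{Re}(vv^*)R(\lambda)^{-1/2}\big\|_{\rm op}.$$
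At each $\lambda$, write $G=\sum_{l=1}^{p-1}u_lu_l'$ with real $u_l\in\mathbb V$. For $p=2$, this gives $\check N\le1$.

For $p\ge3$, use the $2(p-1)$ vectors $(u_l\pm iu_{l+1})/2$, with indices modulo $p-1$. Their outer products sum to $G$, and each vector has loss at most $1/4$. Hence $\check N\le(p-1)/2$.

Write $c=\max\{1,(p-1)/2\}$. Theorem 4.1 gives $\operatorname{Re}(Z_xZ_x^*)\preceq(c+o(1))R$ at every frequency. Integrate against $F$ and let $\varepsilon\to0$ slowly, noting that $G$ is bounded. Sharpness follows from Theorem 4.3(iii), with $X$ a single uniform label.

(ii) The matrix $G_X(\lambda)$ is circulant. It is therefore a sum of matrices $vv^*$ in which all coordinates of $v$ have equal modulus. For the loss
$$N(\lambda,v)=\frac{\max_a|v_a|^2}{(G_X)_{11}(\lambda)+\varepsilon},$$
this gives $\check N(\lambda,G_X(\lambda))\le1$. Conclude as in (i). $\square$

*Proof of Theorem 5.1.* Use the partitions of Theorem 4.3(i), which give (i) directly. With $g=(p-1)/p^2$, they satisfy $|Z_{x,a}|^2\le(1+\varepsilon_m)g$ and $\int|Z_{x,a}|^2=g$. Hence
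$$|Z_{x,a}|^2\to g\quad\text{boundedly and in }L^1(\mathbb T).\tag{A.11}$$

For (ii), apply (i) to bounded functions of $Y_t$. Together with the ergodic theorem, this shows that their row averages converge in probability to their expectations. Truncation in $L^1$ extends the conclusion to $Y_t$ and $Y_t^2$, so $m\hat V_a\to\sigma^2$ in probability. If $F$ has a density, (A.11) gives $mE(\bar Y_a-\bar Y)^2\to(1-p^{-1})\sigma^2$.

For (iii), this last convergence is uniform over densities bounded by $K$, and $m\operatorname{Var}(\bar Y)\le K\sigma^2/p$. Since $Z_x$ is bounded and the Dirichlet kernel has $L^1$ norm $O(\log n)$,
$$\operatorname{Cov}(\bar Y_a-\bar Y,\bar Y)=O(K\sigma^2n^{-3/2}\log n).$$
This proves the upper bound $1+(K-1)/p$.

For any partition into equal rows,
$$p^{-1}\sum_a\operatorname{Var}(\bar Y_a)=\operatorname{Var}(\bar Y)+p^{-1}\sum_a\operatorname{Var}(\bar Y_a-\bar Y).$$
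Take a continuous density with values in $[1-\varepsilon,K]$ that equals $K$ at zero. After multiplication by $m/\sigma^2$, the right side has lower limit at least $K/p+(1-\varepsilon)(1-p^{-1})$. This proves optimality.

For residue classes and a continuous density, $m\operatorname{Var}(\bar Y_a)/\sigma^2$ tends to the average of the density over the points $l/p$, by Fejér's theorem. That average can equal $K$, and the ratio never exceeds $K$. $\square$
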